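# Hop Complexity of Subgraph Filters: Spectral Notches and Sharp Approximation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgraph filter predicts the output of an ambient graph filter from the signal on a node subset, usually by combining nodes at most $k$ hops apart. Existing bounds on the cost of this restriction depend on the conditioning of the input covariance, and give no uniform guarantee once the power spectrum has a zero. We determine the worst-case cost for Lipschitz spectra with one zero of finite order. Over all unweighted graphs of bounded degree and all node subsets, the worst-case excess risk per accessible node is $\Theta(1/\sqrt{\log k})$. Accuracy $\varepsilon$ therefore takes $\exp(\Theta(\varepsilon^{-2}))$ hops. The mechanism is arithmetic. If the edge weights are multiples of $1/q$ in $[1,2)$, the hop count is $(2q)^{\Theta(\varepsilon^{-2})}$, and for real weights no fixed hop count suffices. The upper bound extends, with a smaller exponent, to any finite number of zeros.

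## I. Introduction

Locality is one of the main reasons to use graph filters: the output at a node is computed from nearby nodes, however large the graph is. Zhang, Ji, Zhao, Wen and Tay [1] recently developed this idea for partially observed graphs. In their subgraph filter learning (SFL) framework, a user sees a stationary signal only on a node subset $U$ and must predict the ambient output there. Their filter algebras lie inside the space $\mathcal V_k$ of operators that couple nodes of $U$ at ambient distance at most $k$.

The risk decomposition in [1] contains a term that measures the distance from the oracle linear minimum mean squared error (LMMSE) filter to $\mathcal V_k$. Training data cannot reduce this term. We ask:

*Can the hop count be chosen from the desired accuracy and the regularity of the spectrum, before the graph and the subset are known? If so, how large must it be?*

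If the spectrum is bounded away from zero, polynomial approximation gives a positive answer. The first difficult case is a spectrum with a single zero, which we call a *notch*. The observed covariance can then be arbitrarily ill-conditioned, and the oracle can amplify very weak correlations between distant nodes. Our contributions are the following.

- We prove a bound that is free of the graph size, the subset and the condition number. With $s$ notches, the error per accessible node on unweighted bounded-degree graphs is $O((\log k)^{-1/(s+1)})$.
- We prove a matching lower bound for one notch. It holds for Gaussian inputs, one-step diffusion and spectra within a constant factor of a pure power. It also applies to nonlinear local estimators.
- We show that both bounds depend in the same way on the precision of the edge weights. In particular, the restriction to unweighted graphs in [1] has a real effect on approximation.

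### A. Related Work

*1) Local approximation of optimal filters:* The approximation bound in [1, Sec. IV] involves the number of pairs in $U$ more than $k$ hops apart and the norm of the regression matrix from observed to hidden nodes. Neither is bounded uniformly. Decay estimates for matrix inverses [2] depend on the condition number, and the distributed Wiener filters of [3] require the inverted symbol to have no zeros. Ravi [4] studies the depth needed on power grids through polynomial approximation. The screening effect in kriging [5] is a related property in Euclidean space. We know of no earlier uniform rate for arbitrary subsets and vanishing spectra.

*2) Spectra of integer matrices:* Lück [6] bounded the number of small nonzero eigenvalues through the integrality of a determinant, and [7] extended this to algebraic coefficients. The use of the discriminant to separate roots goes back to Mahler [8]. Related regularity results for graph spectra appear in [9], [10]. Lemma 2 is an instance of these methods. In the other direction, Abrams et al. [11] use Mignotte's polynomials to build nonsymmetric $n\times n$ integer matrices with eigenvalue gaps $e^{-\Omega(n^2)}$. Our construction borrows the idea of raising an exponentially small root to a high power.

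*Organization of the paper.* Section II formulates the problem. Section III gives the upper bound, and Section IV the lower bound and its consequences. Longer proofs are in the appendices.

*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $e_i$ for coordinate vectors. Vectors on a node subset are identified with their extensions by zero. Eigenvalues are counted with multiplicity. A matrix is *$k$-hop* if its $(u,v)$ entry vanishes whenever $u$ and $v$ are more than $k$ edges apart in the ambient graph.

## II. The Hop Complexity Problem

### A. Problem Formulation

Let $G$ be an undirected graph with $N$ nodes and Laplacian $L$. Let $U$ be a set of $N_0\ge1$ nodes, with selection matrix $P$. The input $x$ has mean zero and covariance $M\succ0$. The output $y$ is $f(x)$ plus noise uncorrelated with $x$. Following [1], set
$$J=\mathbb E[f(x)x^\top]M^{-1},\qquad \Sigma=M_{UU},\qquad \Gamma=(JM)_{UU}.$$
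The oracle LMMSE filter is $F^*=\Gamma\Sigma^{-1}$. The excess squared risk of a filter $F$ is $\|F^*-F\|_\Sigma^2$, where $\|S\|_\Sigma^2=\operatorname{tr}(S\Sigma S^\top)$. We study the approximation error per accessible node,
$$\mathcal E_k=\frac1{N_0}\min_{F\in\mathcal V_k}\|F^*-F\|_\Sigma^2 ,$$
where $\mathcal V_k$ is the space of $k$-hop matrices indexed by $U$.

Fix integers $\Delta\ge6$ and $s\ge1$, and reals $1<p\le\Lambda$. Unspecified constants depend only on these four parameters. The integers $k\ge2$ and $q\ge1$ vary.

**Assumption 1.**

(a) Edge weights are multiples of $1/q$ in $[1,2)$, and weighted degrees are at most $\Delta$. Thus $\hat L=L/(2\Delta)$ has spectrum in $[0,1]$.

(b) $M=h(\hat L)$, where $h:[0,1]\to[0,1]$ is $\Lambda$-Lipschitz and
$$h(\omega)\ge\Lambda^{-1}|Q(\omega)|^p,\qquad Q(\omega)=\prod_{i=1}^s(\omega-\omega_i),$$
for some notches $\omega_1,\dots,\omega_s\in[0,1]$.

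(c) $J$ is $\lfloor k/2\rfloor$-hop and $\|J\|\le1$.

The case $q=1$ is that of unweighted graphs. After scaling, every nonzero real-analytic spectrum satisfies (b) for suitable parameters. Taking $F=0$ shows that $\mathcal E_k\le1$.

### B. An Example: A Notched Moving Average

Let $x=(\hat L-\omega_1I)z$ with $z$ white, so that $h(\omega)=(\omega-\omega_1)^2$. Small eigenvalues of $\Sigma$ arise in two ways.

First, a vector $v$ supported on $U$ may be an exact eigenvector of $\hat L$ with frequency near $\omega_1$. In an unweighted graph, two leaves with a common neighbor give such a vector at frequency $1/(2\Delta)$. These modes can account for half the spectrum of $\Sigma$. They are harmless, since they carry almost no output energy.

Second, $(\hat L-\omega_1I)v$ may be tiny but have a substantial part of its norm at frequencies far from $\omega_1$. Then $v^\top x$ is a tiny multiple of a useful component of $z$, and the oracle amplifies it. A uniform bound must count modes of the second kind without counting those of the first.

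## III. A Uniform Approximation Bound

### A. Preliminaries

Let $\nu(\tau)$ be the number of eigenvalues of $\Sigma$ that are at most $\tau$. Let $\mathcal K(\tau)$ be the space of vectors that are supported on $U$ and lie in the spectral subspace of $M$ for $[0,\tau]$.

**Lemma 1.** Under Assumption 1, every integer $t\ge1$ with $2t^7\le k$ satisfies
$$\mathcal E_k\le\frac{2}{N_0}\Big(\nu(t^{-1/2})-\dim\mathcal K(t^{-2})\Big)+\frac{8\Lambda^2}{t}.$$

The proof is in Appendix A. The subtracted term removes the harmless modes of Section II-B. We control the remaining modes through integrality. For a finite set $Z$, write $Q_Z(\omega)=\prod_{z\in Z}(\omega-z)$.

**Lemma 2.** Let $X$ be a symmetric $n\times n$ matrix with $0\preceq X\preceq I$. Suppose $RX$ has integer entries for an integer $R\ge2$. For $T>2$, put $\rho=\log R/\log(T/2)$.

(i) If an interval of length $2/T$ contains $d$ eigenvalues of $X$, and their largest multiplicity is $\mu$, then $d\le\mu+n\sqrt\rho$.

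(ii) Let $0<\theta\le1$, and let $Z$ be a set of at most $s$ eigenvalues, each of multiplicity at least $\theta n$. Any matrix $Y$ obtained by selecting columns of $Q_Z(X)$ has at most $s\theta^{-s}\rho n$ singular values in $(0,1/T]$.

*Proof.* (i) Let $\xi_1,\dots,\xi_n$ be the eigenvalues. The product of $R(\xi_i-\xi_j)$ over ordered pairs with $\xi_i\ne\xi_j$ is a nonzero algebraic integer fixed by every Galois automorphism. It is therefore a nonzero integer. At least $d(d-\mu)$ of these pairs lie in the interval, so $1\le R^{n^2}(2/T)^{d(d-\mu)}$. Hence $(d-\mu)^2\le\rho n^2$.

(ii) Every conjugate of $z\in Z$ is an eigenvalue of $X$ with the same multiplicity. Thus $z$ has degree at most $1/\theta$, and the field $\mathbb F=\mathbb Q(Z)$ has degree at most $\theta^{-s}$.

Let $r=\operatorname{rank}Y$, and let $\pi$ be the product of the nonzero eigenvalues of $Y^\top Y$. Since $\pi$ is the sum of the principal $r\times r$ minors, $R^{2sn}\pi$ is a nonzero algebraic integer of $\mathbb F$. Each embedding of $\mathbb F$ sends $Z$ into $[0,1]$. It therefore sends $Y$ to a real contraction of rank $r$, and $\pi$ into $(0,1]$. Taking the field norm gives $\pi\ge R^{-2sn\theta^{-s}}$. If $d$ nonzero singular values are at most $1/T$, then also $\pi\le T^{-2d}$. Comparing the two bounds proves the claim. ∎

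### B. The Upper Bound

Define
$$\varrho(k,q)=\min\Big\{1,\frac{\log(2q)}{\log k}\Big\}.$$

**Theorem 1 (Uniform approximation).** Under Assumption 1, every nonempty subset $U$ satisfies
$$\mathcal E_k\le C\,\varrho(k,q)^{1/(s+1)}.$$

The proof is in Appendix B. The constant does not depend on $N$, on $U$, on the notch locations or on the least eigenvalue of $M$. The filter we construct lies in a subgraph filter free algebra (SFFA), in the sense of [1], with two primitives that depend on $h$ and $J$.

## IV. Sharpness of the Bound

We construct a ring of identical cells, each with $O(m)$ nodes. Every cell contributes one mode to an extremely narrow frequency band. The oracle uses this band to combine observations from opposite sides of the ring.

### A. The Cell

Fix an integer $r\ge2$ with $(r+1)/r<p$. For $m\ge1$, put $\ell=rm$ and $\ell'=(r+1)m$. Let $B$ be the $2m\times2m$ block lower bidiagonal matrix whose diagonal and subdiagonal blocks are, respectively,
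$$\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\begin{pmatrix}-1/q&0\\0&0\end{pmatrix}.$$
For $g\in[-2,2]$, let $S(g)$ be the adjacency matrix of the path $1,\dots,\ell'$ with $g$ added to its $(\ell,\ell)$ entry. With $E_0=e_{2m}e_{2m}^\top$, define
$$K_1=\begin{pmatrix}0&B\\B^\top&E_0\end{pmatrix},\qquad K_2(g)=\begin{pmatrix}S(g)&I\\I&0\end{pmatrix},$$
$$H(g)=\begin{pmatrix}0&q^{-1}e_1^\top&e_1^\top\\q^{-1}e_1&K_1&0\\e_1&0&K_2(g)\end{pmatrix}.$$
We call the coordinates of $H(g)$ *sites*, and label the first one $0$. The block $K_2$ is a comb. It has *spine* sites labeled $1,\dots,\ell'$, each with one *tooth*.

**Lemma 3.** The following holds for all $m\ge m_0(p)$, $q\ge1$ and $g\in[-2,2]$. The matrix $H(g)$ has exactly one eigenvalue $\lambda(g)$ in $(-1/10,1/10)$, and $0<\lambda(g)\le(2q)^{-2m}\le1/20$. Put
$$\lambda_*=\lambda(0),\qquad\beta=\lambda_*^{\ell},\qquad\alpha=\lambda_*^{\ell'}.$$
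Then this eigenvalue and its unit eigenvector $\psi_g$ satisfy
$$\frac{\beta^2}{900}\le\lambda'(g)\le4\beta^2,\qquad\frac{\alpha}{30}\le|\psi_g(\ell')|\le2\alpha .$$

The proof is in Appendix C. The block $K_1$ creates an eigenvalue of order $(2q)^{-2m}$, and each step along the comb multiplies the eigenvector by about that amount. A cell of size $O(m)$ thus produces the scale $(2q)^{-\Theta(m^2)}$, which explains the square root in our rate.

*Remark 1.* The symmetric integer matrix $qH(0)\oplus qH(1)$ has size $O(m)$, entries bounded by $q$, and a nonzero eigenvalue gap of $(2q)^{-\Omega(m^2)}$. This is a symmetric counterpart of the examples in [11], which raises the symmetric case as a question.

### B. The Lower Bound

**Theorem 2 (Lower bound).** There are constants $c,C>0$ with the following property. For all $k\ge2$ and $q\ge1$, some instance of Assumption 1 with $s=1$ satisfies
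$$\mathcal E_k\ge c\sqrt{\varrho(k,q)}.$$
In this instance $G$ is connected, $N=O(k\sqrt{\log k})$, the input is Gaussian, $y=(I-\hat L)x$, and
$$|\omega-\omega_1|^p\le h(\omega)\le C|\omega-\omega_1|^p\qquad(0\le\omega\le1).$$

The proof is in Appendix D. Gaussian conditional expectations are linear. The bound therefore holds for every estimator whose output at a node depends only on observations within $k$ hops.

**Corollary 1 (Hop complexity).** Let $\mathcal W(k,q)$ be the supremum of $\mathcal E_k$ over all instances of Assumption 1 with $s=1$. Then
$$\mathcal W(k,q)=\Theta\left(\min\left\{1,\sqrt{\frac{\log(2q)}{\log k}}\right\}\right).$$
For all sufficiently small $\varepsilon$, the least $k$ with $\mathcal W(k,q)\le\varepsilon$ is $(2q)^{\Theta(\varepsilon^{-2})}$. If arbitrary weights in $[1,2)$ are allowed, the worst-case error is at least $c$ for every $k$.

*Proof.* Combine Theorems 1 and 2. For the last statement, take $q=k$. ∎

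An SFFA of order $r$ with $k_0$-hop primitives is contained in $\mathcal V_{k_0r}$. On unweighted graphs, a uniform guarantee of accuracy $\varepsilon$ therefore requires $k_0r\ge\exp(\Omega(\varepsilon^{-2}))$, however the primitives are chosen.

### C. Comparison with Rational Spectra

The spectra in Theorem 2 depend on $k$ and oscillate near the notch. Rational spectra behave much better on graphs of comparable size. This follows from two standard tools: rank bounds for off-diagonal blocks [12] and ball growing [13].

**Proposition 1.** Suppose every node has at most $\Delta$ neighbors, with arbitrary positive edge weights. Let $0\prec M\preceq I$ and $\|J\|\le1$. Suppose $J$ is a polynomial in $L$ and $M=a(L)^{-1}b(L)$, where all three polynomials have degree at most $d$. Then
$$N_0\mathcal E_k\le20d\Delta N\,(N^{2/k}-1).$$

*Proof.* Grow a ball until the next layer would multiply its size by at most $N^{2/k}$. Remove the ball and repeat in the remaining graph. Each ball has radius at most $k/2$, and at most $\Delta N(N^{2/k}-1)$ edges are cut.

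Consider a cluster with $\chi$ boundary edges. The commutator of its coordinate projection with $L$ has rank at most $2\chi$. Commutator rank is subadditive under products and unchanged by inversion or scalar shifts. Factoring the polynomials over $\mathbb C$ shows that the blocks of $M$ and $JM$ between the cluster and its complement have ranks at most $4d\chi$ and $6d\chi$.

Let $U_1$ be the part of $U$ in the cluster, and let $U_2=U\setminus U_1$. On the rows $U_1$, use the $k$-hop filter $F_1=\Gamma_{U_1U_1}\Sigma_{U_1U_1}^{-1}$, padded with zeros. Let $\Psi$ be the corresponding rows of $F^*$ minus this filter. The only nonzero block of $\Psi\Sigma$ is $\Gamma_{U_1U_2}-F_1\Sigma_{U_1U_2}$, so $\operatorname{rank}\Psi\le10d\chi$.

The two predictions are nested orthogonal projections of $(Jx)_{U_1}$. Hence $\Psi\Sigma\Psi^\top\preceq(JMJ^\top)_{U_1U_1}\preceq I$, and $\|\Psi\|_\Sigma^2\le10d\chi$. Summing over clusters counts each cut edge twice. ∎

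On the unweighted graph of Theorem 2 with $p=2$, the exact spectrum $(\omega-\omega_1)^2$ thus gives error $O(\log k/k)$. A spectrum within a constant factor of it gives error of order $1/\sqrt{\log k}$.

## V. Conclusion

We determined the worst-case approximation error of $k$-hop subgraph filters for Lipschitz spectra with one notch. A hop count that works for every bounded-degree graph and every subset exists because the Laplacian has integer entries. It is exponential in $\varepsilon^{-2}$ and, for weighted graphs, in the number of bits per weight.

Two questions remain open. For $s\ge2$ notches, our bounds place the optimal exponent between $1/(s+1)$ and $1/2$. For rational spectra on unweighted graphs, we do not know whether the error decays polynomially in $k$ uniformly in $N$.

## Appendix A: Proof of Lemma 1

Let $\tilde h$ be the Bernstein polynomial of $h$ of degree $t^6$. It takes values in $[0,1]$ and differs from $h$ by at most $\Lambda/(2t^3)$. Put $\tilde\Sigma=\tilde h(\hat L)_{UU}$ and $\tilde\Gamma=(J\tilde h(\hat L))_{UU}$, and define
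$$F=\tilde\Gamma\sum_{i=0}^{t-1}(I-\tilde\Sigma)^i,\qquad F_0=\Gamma\sum_{i=0}^{t-1}(I-\Sigma)^i .$$
The filter $F$ is $(\lfloor k/2\rfloor+t^7)$-hop, so $F\in\mathcal V_k$. All factors are contractions, and telescoping gives $\|F-F_0\|\le\Lambda/(2t)$. Hence
$$\|F-F_0\|_\Sigma^2\le N_0\Lambda^2/(4t^2).\tag{1}$$

Let $(a_j,v_j)$ be orthonormal eigenpairs of $\Sigma$. The vectors $\phi_j=a_j^{-1/2}M^{1/2}P^\top v_j$ are orthonormal. Set $W=\sum_j(1-a_j)^{2t}\phi_j\phi_j^\top$. Since $F^*-F_0=\Gamma\Sigma^{-1}(I-\Sigma)^t$,
$$\|F^*-F_0\|_\Sigma^2=\sum_j(1-a_j)^{2t}\|PJM^{1/2}\phi_j\|^2\le\operatorname{tr}(MW).$$
If $a_j>t^{-1/2}$, then $(1-a_j)^{2t}\le e^{-2\sqrt t}\le1/(2t)$. Therefore $\operatorname{tr}W\le\nu(t^{-1/2})+N_0/(2t)$.

Write $\mathcal K=\mathcal K(t^{-2})$, and let $\Pi$ be the orthogonal projection onto $M^{1/2}\mathcal K$. This space lies in the spectral subspace of $M$ for $[0,t^{-2}]$, so $M\preceq t^{-2}I+I-\Pi$. It also lies in the span of the $\phi_j$. For any unit vector $\phi$ in it, Bernoulli's inequality gives
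$$\phi^\top W\phi\ge1-2t\sum_ja_j\langle\phi,\phi_j\rangle^2=1-2t\|PM^{1/2}\phi\|^2\ge1-\frac2t .$$
Thus $\operatorname{tr}(\Pi W)\ge\dim\mathcal K-2N_0/t$, and
$$\|F^*-F_0\|_\Sigma^2\le\nu(t^{-1/2})-\dim\mathcal K+\frac{7N_0}{2t}.\tag{2}$$
The excess risk of $F$ is at most twice the sum of (1) and (2). ∎

## Appendix B: Proof of Theorem 1

Set
$$R=2\Delta q,\qquad b=\lceil8p(2s+1)\rceil,\qquad T=\big\lfloor(k/2)^{1/(7b^{s+1})}\big\rfloor .$$
If $T<\max\{2R,2\Lambda\}$, then $\log k=O(\log(2q))$ and the bound $\mathcal E_k\le1$ suffices. Otherwise $\rho=\log R/\log(T/2)$ satisfies $1/T\le\rho\le1$ and $\rho=O(\varrho(k,q))$. Put $\theta=\rho^{1/(s+1)}$.

Let $U'$ be the set of nodes within $s$ hops of $U$. Put $n=|U'|\le(\Delta+1)^sN_0$ and $X=\hat L_{U'U'}$. Lemma 2 applies to $X$. For $v$ supported on $U$ and any polynomial $Q'$ of degree at most $s$,
$$Q'(\hat L)v=Q'(X)v.\tag{3}$$

*Step 1: eigenvalues near the notches.* In each window $[\omega_i-1/T,\omega_i+1/T]$ that meets the spectrum of $X$, choose an eigenvalue of largest multiplicity. Put it in a set $Z$ if its multiplicity is at least $\theta n$. Call an eigenvalue *exceptional* if it lies in a window but not in $Z$.

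By Lemma 2(i), at most $s(\theta+\sqrt\rho)n\le2s\theta n$ eigenvalues are exceptional. At every other eigenvalue of $X$, either $Q_Z=0$ or $|Q|\ge T^{-s}$. In both cases
$$|Q_Z|\le T^s|Q|.\tag{4}$$

*Step 2: choice of scale.* Let $t_j=T^{b^j}$. Since $|Z|\le s$, one of the disjoint intervals $(t_j^{-2},t_{j-1}^{-2}]$, $1\le j\le s+1$, misses $h(Z)$. For this $j$, write $r=t_{j-1}$ and $t=t_j=r^b$. Then $2t^7\le k$.

Let $Z_0=\{z\in Z:h(z)\le t^{-2}\}$, so that $h>r^{-2}$ on $Z\setminus Z_0$. On $[0,1]$ we have
$$Q_{Z_0}^2\le2r^2h+(2\Lambda r^2)^{2s}Q_Z^2.\tag{5}$$
Indeed, within distance $1/(2\Lambda r^2)$ of $Z\setminus Z_0$, the first term on the right is at least $1$. Elsewhere, $|Q_{Z\setminus Z_0}|\ge(2\Lambda r^2)^{-s}$.

*Step 3: counting.* Consider the spectral subspace of $\Sigma$ for $[0,t^{-1/2}]$. Let $\mathcal S$ consist of its vectors that are orthogonal to all exceptional eigenspaces of $X$. Then $\dim\mathcal S\ge\nu(t^{-1/2})-2s\theta n$.

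A unit vector $v\in\mathcal S$ satisfies $v^\top Mv\le t^{-1/2}$. Since $|Q|\le1$, Jensen's inequality gives
$$\|Q(\hat L)v\|^2\le\big(v^\top|Q|^p(\hat L)\,v\big)^{1/p}\le(\Lambda t^{-1/2})^{1/p}.$$
Using (3)–(5) and $r\ge T\ge2\Lambda$, we obtain
$$\begin{aligned}\|Q_{Z_0}(X)v\|^2&\le2r^2t^{-1/2}+(2\Lambda r^2T)^{2s}(\Lambda t^{-1/2})^{1/p}\\&\le r^{3-b/2}+r^{8s+1-b/(2p)}\le2r^{-3}\le T^{-2}.\end{aligned}$$

Let $Y$ consist of the columns of $Q_{Z_0}(X)$ indexed by $U$. It has at least $\dim\mathcal S$ singular values in $[0,1/T]$. By Lemma 2(ii), at most $s\theta^{-s}\rho n=s\theta n$ of them are nonzero. By (3) and the definition of $Z_0$, we have $\ker Y\subseteq\mathcal K(t^{-2})$. Therefore
$$\nu(t^{-1/2})-\dim\mathcal K(t^{-2})\le3s\theta n .$$
Lemma 1 now gives $\mathcal E_k\le\big(6s(\Delta+1)^s+8\Lambda^2\big)\theta$. ∎

## Appendix C: Proof of Lemma 3

Put $\sigma=(2q)^{-2m}$ and $K=K_1\oplus K_2(g)$. Let $w=(q^{-1}e_1,e_1)$ be the coupling of $K$ to site $0$. The diagonal blocks of $B$ are $\sqrt2$ times an orthogonal matrix, so $\|B^{-1}\|\le\sqrt2+1$. Also $\|S(g)\|\le4$, and
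$$K_1^{-1}=\begin{pmatrix}-B^{-\top}E_0B^{-1}&B^{-\top}\\B^{-1}&0\end{pmatrix},\qquad K_2^{-1}=\begin{pmatrix}0&I\\I&-S(g)\end{pmatrix}.$$
Hence $\|K^{-1}\|\le10$. By interlacing, $H(g)$ has at most one eigenvalue in $(-1/10,1/10)$.

The $j$th block of $B^{-1}e_1/q$ is $(2q)^{-j}(1,1)^\top$, so $w^\top K^{-1}w=-\sigma$. For $|\lambda|\le1/20$, let
$$\varphi(\lambda)=\lambda+w^\top(K-\lambda I)^{-1}w .$$
Then $\varphi(0)=-\sigma$ and $\varphi'(\lambda)=1+\|(K-\lambda I)^{-1}w\|^2\in[1,801]$. For large $m$, there is therefore a root $\lambda=\lambda(g)\in[\sigma/801,\sigma]$. It is an eigenvalue of $H(g)$, with eigenvector $(1,-(K-\lambda I)^{-1}w)$. After normalization, $1/29\le|\psi_g(0)|\le1$.

The tooth at spine site $i$ carries the value $\psi_g(i)/\lambda$. With $\psi_g(\ell'+1)=0$, the equation at site $i$ becomes
$$\psi_g(i-1)=-\big(\lambda^{-1}-\lambda+g\mathbf 1_{i=\ell}\big)\psi_g(i)-\psi_g(i+1).$$
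Backward induction on $i$ gives
$$(\lambda^{-1}-4)|\psi_g(i)|\le|\psi_g(i-1)|\le(\lambda^{-1}+4)|\psi_g(i)| .$$
The eigenvalue is simple, so $\lambda'(g)=\psi_g(\ell)^2=O(\sigma^2)$. Thus $\lambda(g)=\lambda_*(1+O(\sigma))$, and
$$|\psi_g(i)|=|\psi_g(0)|\,\lambda_*^i\,(1+O(\sigma))^i\qquad(1\le i\le\ell').$$
As $m\to\infty$, we have $\ell'\sigma\le(r+1)m4^{-m}\to0$. For large $m$ it follows that $\lambda_*^i/30\le|\psi_g(i)|\le2\lambda_*^i$, uniformly in $q$ and $g$. Take $i=\ell$ and $i=\ell'$. ∎

## Appendix D: Proof of Theorem 2

*Step 1: the ring.* Let $n=4k+6$, and let $A_n$ be the adjacency matrix of the $n$-cycle. Join $n$ cells at their spine sites $\ell$:
$$\bar H=I_n\otimes H(0)+A_n\otimes e_\ell e_\ell^\top .$$
Its absolute row sums are at most $5$. Let $\mathsf T$ be the half-turn of the ring. Choose a real orthonormal eigenbasis $f_j$ of $A_n$, with eigenvalues $g_j=2\cos(2\pi j/n)$, on which the half-turn acts as $(-1)^j$.

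In this basis $\bar H=\bigoplus_jH(g_j)$. We call the span of the vectors $f_j\otimes\psi_{g_j}$ the *band*, and denote its orthogonal projection by $\Pi$. If $j$ and $j'$ have opposite parity, then
$$|g_j-g_{j'}|=4\left|\sin\frac{\pi(j+j')}n\,\sin\frac{\pi(j-j')}n\right|\ge\frac{16}{n^2}.\tag{6}$$

*Step 2: the graph.* Replace each site $a$ by two nodes $a^+$ and $a^-$. Write each nonzero off-diagonal entry as $\bar H_{ab}=w_1-w_2$. Use $(w_1,w_2)=(1,0)$ for the entry $1$ and, when $q\ge2$, use $(1+1/q,1)$ for the entry $1/q$. Reverse the pair for negative entries. Join $a^\pm$ to $b^\pm$ with weight $w_1$, and $a^\pm$ to $b^\mp$ with weight $w_2$.

Each site has at most one entry of the fractional type, and such a site has at most two other nonzero entries. Every weighted degree is therefore at most $5$. It equals $2$ at the sites with $\bar H_{aa}=1$. The deficit $6-\bar H_{aa}-\deg(a^+)$ is thus a multiple of $1/q$ that is at least $1$. Write it as a sum of allowed weights. For each summand, add a new node joined to both $a^+$ and $a^-$ with that weight.

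The resulting graph is connected, satisfies Assumption 1(a), and has $N=O(nm)$ nodes. The isometry $\Phi e_a=(e_{a^+}-e_{a^-})/\sqrt2$ satisfies
$$L\Phi=\Phi(6I-\bar H).\tag{7}$$
Call the spine site $\ell'$ of each cell *hidden*. Let $U$ contain all nodes except the two copies of each hidden site.

*Step 3: the spectrum.* By (7), an eigenvalue $\lambda$ of $\bar H$ corresponds to the frequency $(6-\lambda)/(2\Delta)$. Let $\omega_*$ correspond to $\lambda_*$. Let $\Omega_{\rm e}$ and $\Omega_{\rm o}$ be the sets of band frequencies with $j$ even and odd. By Lemma 3 and (6), both lie within $\beta^2$ of $\omega_*$, and they are at least $\beta^2/(120\Delta n^2)$ apart.

Put
$$C_1=36(80\Delta)^p,\qquad\gamma=\frac1{450\cdot6400\,C_1},\qquad D=(\gamma\alpha^2)^{1/p}.$$
We require
$$8\beta^2\le D\le\frac1{80\Delta},\qquad64\beta^4\le(D/4)^p,\qquad32\alpha^2\le\frac{\beta^2}{120\Delta n^2}.\tag{8}$$
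With $\delta=\lambda_*^m\le(2q)^{-2m^2}$, we have $\beta=\delta^r$ and $\alpha=\delta^{r+1}$. Since $(r+1)/r<\min\{p,2\}$, all of (8) holds once $\delta\le c'/k$ for a small constant $c'$. We can therefore choose $m\ge m_0(p)$ satisfying (8) with
$$m=O\big(\varrho(k,q)^{-1/2}\big).\tag{9}$$

Choose $\omega_1\in[\omega_*+D/2,\ \omega_*+3D/4]$ outside the spectrum of $\hat L$, and define
$$h(\omega)=\max\big\{|\omega-\omega_1|^p,\ 32\alpha^2-\operatorname{dist}(\omega,\Omega_{\rm o})\big\}.$$
This function is $p$-Lipschitz and takes values in $[0,1]$. Also $M=h(\hat L)\succ0$. The second term is positive only within $2\beta^2$ of $\omega_*$, where $D/4\le|\omega-\omega_1|\le D$. Hence $h(\omega)\le32\cdot4^p\gamma^{-1}|\omega-\omega_1|^p$ everywhere. By (8),
$$h\le\gamma\alpha^2\ \text{ on }\Omega_{\rm e},\qquad h\ge32\alpha^2\ \text{ on }\Omega_{\rm o}.\tag{10}$$

Let $\bar M=\Phi^\top M\Phi$ and $Y=\bar H-\lambda_*I$. These matrices commute, and
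$$Y^2\preceq C_1\bar M.\tag{11}$$
On the band, this follows from $Y^2\le64\beta^4\le(D/4)^p\le h$. Off the band, we have $1/20\le|\lambda-\lambda_*|\le6$. The corresponding frequency is at least $1/(80\Delta)$ from $\omega_1$, so $h\ge(80\Delta)^{-p}$ there.

*Step 4: the loss in one cell.* Let $J=I-\hat L$ and $F\in\mathcal V_k$. Fix a cell with hidden site $a$, and let $u$ be the $+$ copy of its tooth. The residual at $u$ has the form
$$(Jx)_u-(Fx_U)_u=\frac{v^\top x}{2\Delta},$$
where $v$ is supported within $k$ hops of $u$ and agrees with $e_{a^+}$ outside $U$. Unrestricted filters give all vectors with these values outside $U$. The excess risk at $u$ is therefore $\eta/(2\Delta)^2$, where
$$\eta=v^\top Mv-\min\{v'^\top Mv':\ v'=v\text{ outside }U\}.$$
We show that $\eta\ge225\gamma$. We may assume $\eta\le1/4$.

Put $\xi=\Phi^\top v$, $\xi_{\rm e}=(\xi+\mathsf T\xi)/2$ and $\xi_{\rm o}=(\xi-\mathsf T\xi)/2$. The restrictions of $\xi_{\rm e}$ and $\xi_{\rm o}$ to the hidden sites both have norm $1/2$.

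The quadratic form of $M$ splits over the even part, the odd part and the orthogonal complement of the range of $\Phi$. Replacing either part by a vector of the same parity and the same hidden values lowers the form by at most $\eta$. We make two such comparisons.

First, replace $\xi_{\rm o}$ by its restriction to the hidden sites. Since $\bar M\preceq I$, this gives $\xi_{\rm o}^\top\bar M\xi_{\rm o}\le\eta+1/4\le1/2$. By (10), $\|\Pi\xi_{\rm o}\|\le1/(8\alpha)$. By Lemma 3, the hidden values of $\Pi\xi_{\rm o}$ have norm at most $1/4$. Hence $\|(I-\Pi)\xi_{\rm o}\|\ge1/4$, and
$$\|Y\xi_{\rm o}\|\ge1/80.\tag{12}$$

Second, expand the hidden values of $\xi_{\rm e}$ as $\sum_{j\text{ even}}c_jf_j$, and replace $\xi_{\rm e}$ by
$$\sum_{j\text{ even}}\frac{c_j}{\psi_{g_j}(\ell')}\,f_j\otimes\psi_{g_j}.$$
This vector has squared norm at most $225/\alpha^2$. By (10), $\xi_{\rm e}^\top\bar M\xi_{\rm e}\le\eta+225\gamma$. By (11),
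$$\|Y\xi_{\rm e}\|^2\le C_1(\eta+225\gamma).\tag{13}$$

We now use locality. The vector $Y\xi$ is supported on cells within ring distance $k+1$ of the chosen cell. Since $n/2>2(k+1)$, its support is disjoint from that of $\mathsf TY\xi$. Therefore
$$\|Y\xi_{\rm e}\|^2-\|Y\xi_{\rm o}\|^2=\langle Y\xi,\mathsf TY\xi\rangle=0 .$$
Together with (12) and (13), this gives $\eta\ge1/(6400C_1)-225\gamma=225\gamma$.

*Step 5: summation.* The excess risk $\|F^*-F\|_\Sigma^2$ is the sum of the nonnegative excess risks at the nodes of $U$. Each of the $n$ cells contributes at least $225\gamma/(2\Delta)^2$, and $N_0=O(nm)$. Thus $\mathcal E_k=\Omega(1/m)$, and (9) completes the proof. ∎
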